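\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Count the Flows, Not the Boxes:\\ Optimal Budgets and Decoders for Transfer Operator Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
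A few coordinates can retain the entire transfer operator of a stochastic system if they are credited with the $\sigma$-algebra they generate. Kozdoba and Mannor proved that $\lfloor 2d^\ast\rfloor+1$ Lipschitz coordinates suffice, where $d^\ast$ is the box dimension of the state space in the predictive metric. We determine the optimal budget, together with the optimal regularity of the decoder that turns coordinates back into predictions.

The budget is $k^\ast+1$, where the \emph{flow rank} $k^\ast$ counts the independent directions in which the law of the predictive state can be transported. It is at most $d^\ast$ and can be far below the Hausdorff dimension. With any $m>d^\ast$ coordinates, a single Lipschitz map is exactly lossless and has a decoder that is H\"older of every order below $m/(m+d^\ast)$ outside events of arbitrarily small probability. This exponent exceeds $1/2$, whereas the known exponent $1-d^\ast/m$ for random projections vanishes at the threshold. We also find the exponent for $k^\ast<m\le d^\ast$.

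Explicit reversible chains show that the budget and the exponents are optimal for all finite $k^\ast$ and $d^\ast$, and that the linear maps used previously do not attain the exponents. A smooth reversible diffusion on a closed $n$-manifold needs exactly $n+1$ coordinates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reduced models of a stochastic system are usually built from the leading singular functions of its transfer operator $T$. \citet{km} showed that this is wasteful for systems with several components, since the leading modes are then mostly products of a few generators. They proposed to evaluate a map $\phi:\mcX\to\RR^m$ by the Hilbert--Schmidt norm of the operator $T_\phi$ of the embedded present and future. This score depends only on the $\sigma$-algebra generated by $\phi$.

Their main theorem bounds the number of coordinates needed for the full score. If the state space has box dimension $d^\ast<\infty$ in the predictive metric, then for each $m>2d^\ast$ some map that is Lipschitz in that metric is \emph{lossless}, meaning $\norm{T_\phi}_{\HS}=\norm{T}_{\HS}$. Two questions remain. How many coordinates are really needed? And how accurately must they be known before predictions can be read from them?

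\paragraph{Counting flows.} Box dimension charges for roughness, but a Lipschitz map can be made locally constant on most of a rough set at almost no cost. What resists such flattening is a direction in which the measure can be transported. We call the number of these directions the flow rank $k^\ast$, and prove that $k^\ast+1$ coordinates suffice, even if $d^\ast=\infty$. Since $k^\ast\le d^\ast$, this removes the factor two. The gain can be much larger: for a random walk with uniform steps on the $n$-torus, the guarantee drops from $4n+1$ coordinates to one.

\paragraph{Stable decoding.} The score is unchanged by any injective transformation of the coordinates, so losslessness says nothing about precision. We therefore also control the decoder, which recovers the predictive laws from $\phi(x)$. For $m>d^\ast$ we obtain every H\"older exponent below
\[
\frac{m}{m+d^\ast}\;>\;\frac12 .
\]
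The encoder is nonlinear. It flattens the state space locally onto a plane of dimension at most $k^\ast$, and then uses the remaining coordinates to write a prefix code for what the position in the plane leaves undetermined.

\paragraph{Optimality.} For every integer $k\ge0$ and real $d\ge k$ we construct a reversible chain with $k^\ast=k$ and $d^\ast=d$ on which neither the budget nor the exponent can be improved. The last coordinate in $k^\ast+1$ is also needed by ordinary systems, namely smooth reversible diffusions on closed manifolds.

\section{Related Work}
\label{sec:related}

The theorem we improve is Theorem 4.1 of \citet{km}. It applies the embedding results of \citet{syc} and \citet{hk} to the diffusion geometry of \citet{cl}, a route also taken by \citet{bitt} for dominant modes. Those results give maps that are injective everywhere, which is the origin of the condition $m>2d^\ast$. H\"older inverses in that range were obtained by \citet{fo} and \citet{hk}.

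Closest to our work is the theory of almost surely injective projections in $\RR^N$. Extending \citet{abdkr}, \citet{bgs20} proved that a typical linear map to $\RR^m$ is injective on a set of full measure once $m$ exceeds the Hausdorff dimension. The idea that discarding a null set halves the budget belongs to this literature, as does the observation that a circle needs two Lipschitz coordinates \citep[Example 3.5]{bgs20}. \citet{tasso} weakened the hypothesis to singularity of the typical projected measure. For compact supports of box dimension $d<m$, \citet{bgs23} showed that the inverse is pointwise H\"older of every order below $1-d/m$. They also showed that this is optimal for typical projections and for prevalent Lipschitz maps. We show that a designed encoder does better, including in their pointwise sense. Requiring regularity of a decoder outside an event of small probability goes back to \citet{wv}.

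Several of our tools are adaptations. In $\RR^N$ the flow rank is the maximal dimension of the decomposability bundle of \citet{am}. See \citet{bcj} for tangent spaces defined by duality, and \citet{ces} for Banach spaces. Our flattening lemma is a version of the perturbation theorem of \citet{bate}, and \citet{bt} study typical Lipschitz images in the rectifiable case. The growth estimate follows the blow-up idea of \citet{as}. The random partitions are those of \citet{ckr}, and the use of large tree-like subsets to construct maps appears in \citet{zind}. We prove the versions we need.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{The coupling and its operator.} We keep the setting of \citet{km}. The present $X$ and the future $X'$ take values in $\mcX$ and have laws $\mu$ and $\mu'$. The operator $(Tg)(x)=\mathbb E[g(X')\mid X=x]$ maps $L^2(\mu')$ to $L^2(\mu)$ and is assumed Hilbert--Schmidt. Its kernel $\kappa$ is the density of the joint law with respect to $\mu\otimes\mu'$, and
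\[
\kappa(x,x')=1+\sum_{j\ge1}\sigma_j e_j(x)e_j'(x')
\]
is its singular expansion. For measurable $\phi$, let $T_\phi$ be the operator of the pair $(\phi(X),\phi(X'))$.

\paragraph{The predictive geometry.} Put $H=\ell^2\oplus\ell^2$ and $J(x)=\big((\sigma_je_j(x))_j,(\sigma_je'_j(x))_j\big)\in H$. As in \citet{km}, $J$ is assumed to be defined at every state. The predictive metric is $d_J(x,y)=|J(x)-J(y)|$, or equivalently
\[
d_J(x,y)^2=\norm{\kappa(x,\cdot)-\kappa(y,\cdot)}_{L^2(\mu')}^2+\norm{\kappa(\cdot,x)-\kappa(\cdot,y)}_{L^2(\mu)}^2 .
\]
It controls all predictions at once, since $|Tg(x)-Tg(y)|\le\norm{g}_{L^2(\mu')}d_J(x,y)$. Let $M$ be the closure of $J(\mcX)$ and $d^\ast$ its upper box dimension. If $d^\ast<\infty$, then $M$ is compact. The law of the predictive state is
\[
\nu=J_\#\big(\tfrac12(\mu+\mu')\big),
\]
and $\dim_H\nu$ is the least Hausdorff dimension of a Borel set of full $\nu$-measure.

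\paragraph{Admissible maps.} A map $\phi:\mcX\to\RR^m$ is \emph{admissible} if it is $1$-Lipschitz for $d_J$. Rescaling affects none of the properties below, so our lower bounds apply to all Lipschitz maps.

\section{Framework and Results}
\label{sec:results}

\subsection{Embedding Results}

\paragraph{Flows.} Let $C^1_b(H)$ be the bounded functions with bounded continuous gradient. A \emph{flow} is an $H$-valued Borel measure $V$ on $H$, of finite variation, for which some finite signed measure $\dv V$ satisfies
\[
\int\nabla u\cdot dV=-\int u\;d(\dv V)\qquad\text{for all }u\in C^1_b(H).
\]
The basic example is the unit tangent of a rectifiable curve times arclength. We write $dV/d\nu$ for the density of the part of $V$ that is absolutely continuous with respect to $\nu$.

\begin{definition}[Flow rank]
The flow rank $k^\ast$ is the supremum of the integers $k\ge0$ for which there are flows $V_1,\dots,V_k$ whose densities $dV_i/d\nu$ are linearly independent at every point of a set of positive $\nu$-measure.
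\end{definition}

\paragraph{Decoders.} The next definition asks that nearby codes have nearby predictive laws.

\begin{definition}[Stability]
A map $\phi$ is $\alpha$-stable if for every $\delta>0$ there are $C<\infty$ and a measurable $G\subseteq\mcX$ with $\mu(G),\mu'(G)\ge1-\delta$ such that
\begin{equation}
\label{eq:stable}
d_J(x,y)\le C\,|\phi(x)-\phi(y)|^\alpha
\end{equation}
for all $x,y\in G$. It is strongly $\alpha$-stable if \eqref{eq:stable} can be required for all $x\in G$ and all $y\in\mcX$.
\end{definition}

For a strongly stable map and almost every $x$, any state whose code is within $\eta$ of $\phi(x)$ gives the predictions of $x$ up to $O_x(\eta^\alpha)$, uniformly over observables of unit norm.

\paragraph{The budget and the exponent.} For $d^\ast<\infty$ and integers $0\le k\le k^\ast<m$, put
\begin{equation}
\label{eq:alpha}
\alpha_k=\Big(1+\frac{d^\ast-k}{m-k}\Big)^{-1},\qquad
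\alpha^\ast=\min_{0\le k\le k^\ast}\alpha_k=
\begin{cases}
\dfrac{m}{m+d^\ast},& m\ge d^\ast,\\[2ex]
\dfrac{m-k^\ast}{m+d^\ast-2k^\ast},& m<d^\ast .
\end{cases}
\end{equation}
The last equality holds because $(d^\ast-k)/(m-k)$ is monotone in $k$.

\begin{theorem}[The flow rank plus one suffices]
\label{thm:main}
Every Hilbert--Schmidt coupling satisfies $k^\ast\le\dim_H\nu\le d^\ast$. For every integer $m>k^\ast$ there is an admissible $\phi:\mcX\to\RR^m$ with
\[
\norm{T_\phi}_{\HS}=\norm{T}_{\HS}.
\]
If $d^\ast<\infty$, the same map is $\alpha$-stable for every $0<\alpha<\alpha^\ast$. In particular, $\lfloor d^\ast\rfloor+1$ coordinates suffice for a lossless $\frac12$-stable map.
\end{theorem}

Above the box dimension, a typical state can also be separated from every other state, including those the system almost never visits.

\begin{theorem}[Stability against all states]
\label{thm:strong}
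For every integer $m>d^\ast$ there is an admissible lossless $\phi:\mcX\to\RR^m$ that is strongly $\alpha$-stable for every
\[
0<\alpha<\min\Big\{\frac{m}{m+d^\ast},\;m-d^\ast\Big\}.
\]
For $m\ge d^\ast+1$ this is the whole range $0<\alpha<\alpha^\ast$.
\end{theorem}

Appendix~\ref{app:main} contains a sketch and the full proof of both theorems.

\paragraph{Matching lower bounds.} The next two results are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality]
\label{thm:sharp}
For every integer $k\ge0$ and real $d\ge k$ there is a stationary reversible Hilbert--Schmidt coupling with $k^\ast=k$ and $d^\ast=d$ such that:
\begin{itemize}
\item[(i)] for $1\le m\le k$, no admissible map to $\RR^m$ is lossless;
\item[(ii)] for $m>k$, no admissible map to $\RR^m$ is $\alpha$-stable with $\alpha\ge\alpha^\ast$.
\end{itemize}
\end{theorem}

Taking $k=\lfloor d\rfloor$ shows that $\lfloor d^\ast\rfloor+1$ is the best budget that can be stated in terms of $d^\ast$ alone.

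\begin{theorem}[The exact budget of a smooth system]
\label{thm:manifold}
Let $\mcX$ be a compact Riemannian manifold without boundary, of dimension $n\ge1$. Suppose that $\mu$ and $\mu'$ are equivalent to volume and that $J$ is injective and Lipschitz. Then $k^\ast=d^\ast=n$, and an admissible lossless map to $\RR^m$ exists if and only if $m\ge n+1$.
\end{theorem}

\subsection{Connection with Linear Embeddings}

\paragraph{Linear maps of the singular coordinates.} The maps of \citet{km} have the form $\pi\circ J$ with $\pi$ bounded and linear. They cannot reach $\alpha^\ast$ in general. The obstruction is the orthogonal-vector effect familiar from \citet{hk}.

\begin{proposition}
\label{prop:linear}
For each $d\ge0$ there is a stationary reversible Hilbert--Schmidt coupling with $d^\ast=d$ on which $\pi\circ J$, for any bounded linear $\pi:H\to\RR^m$, can be $\alpha$-stable only if $\alpha<(1+d/2+d/m)^{-1}$.
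\end{proposition}

The proof is in Appendix~\ref{app:lower}. The bound stays below $2/(d+2)$ at every budget, while $\alpha^\ast\to1$ as $m\to\infty$.

\paragraph{Random projections in Euclidean space.} The proofs of Theorems~\ref{thm:main} and~\ref{thm:strong} use only that $\nu$ is a probability measure on a closed subset $M$ of a separable Hilbert space. They therefore cover the setting of \citet{bgs23}, and strong stability implies the pointwise H\"older property studied there. For $m\ge2$ and $0<d^\ast<m$, both terms of the minimum in Theorem~\ref{thm:strong} are strictly larger than their exponent $1-d^\ast/m$.

For instance, at $d^\ast=10$ the guarantee of \citet{km} is $21$ coordinates. With $11$ coordinates, the exponent for random projections in Euclidean space is $1/11$. Ours is $11/21$, which is optimal.

\section{Examples}
\label{sec:examples}

\subsection{Smooth Diffusions}

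Consider a stationary overdamped Langevin diffusion with smooth potential on a closed $n$-manifold, observed at a positive lag. Its transition density is smooth, so $J$ is Lipschitz. The eigenfunctions of the generator separate points and all have positive singular values, so $J$ is injective. By Theorem~\ref{thm:manifold}, the least budget is exactly $n+1$.

\subsection{Uniform Noise}

Let $X$ be uniform on $\TT^n=\RR^n/\mathbb Z^n$ and $X'=X+U$, where $U$ is independent and uniform on $[-a,a]^n$ with $0<a<1/4$. Then $d_J(x,y)^2$ is proportional to the volume of the symmetric difference of two translated cubes. Hence $d_J(x,y)\asymp|x-y|^{1/2}$, balls of small radius $r$ centered in $M$ have mass $\asymp r^{2n}$, and $\dim_H\nu=d^\ast=2n$.

However, $k^\ast=0$. Otherwise Lemma~\ref{lem:growth}(a) below would give, for any integer $S>4$ and all small $r$, states $y_0,\dots,y_S$ with $d_J(y_i,y_{i+1})\le5r$ and $d_J(y_0,y_S)\ge(S-4)r$. The triangle inequality on the torus would yield $(S-4)^2\le CS$ with $C$ independent of $S$, which is false for large $S$. So one admissible coordinate carries the whole operator, for every $n$.

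\subsection{Hierarchical Chains}
\label{sec:hier}

The following systems give the lower bounds. Fix an integer $k\ge0$ and a real $d\ge k$. Put $N_0=s_0=1$, and for $j\ge1$ put
\[
\rho_j=2^{-j!},\qquad n_j=\big\lceil(j+1)\rho_j^{-(d-k)}\big\rceil,\qquad N_j=n_1\cdots n_j,\qquad s_j=\rho_jN_j^{-1/2}.
\]
Give $\Omega=\prod_{j\ge1}\{1,\dots,n_j\}$ the uniform product measure. In one step the chain chooses $j\ge0$ with probability $s_j-s_{j+1}$, keeps the first $j$ digits, and resamples the others. Independently, a uniformly distributed point $\theta\in\TT^k$ moves with transition density $\prod_i(1+\cos2\pi(\theta_i-\theta_i'))$. We call the product system $\mcX_{k,d}=\TT^k\times\Omega$. It is stationary and reversible.

At scale $\rho_j$ the system splits into $n_j$ equidistant copies of the torus. The torus occupies $k$ coordinates, so these copies have to share a ball of radius $O(\rho_j)$ in the other $m-k$. This produces the exponent $\alpha_k$.

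\section{Conclusion, Limitations, and Future Work}

The algebra objective attains its full value with $k^\ast+1\le\lfloor d^\ast\rfloor+1$ Lipschitz coordinates, and \eqref{eq:alpha} is the exact worst-case decoder exponent at every budget above $k^\ast$.

The results concern existence. We have no useful bound on how the constant in \eqref{eq:stable} depends on $\delta$, and we do not show that training finds these maps. The budget is optimal in the worst case and on closed manifolds, but particular couplings may need fewer coordinates. Finally, Theorem~\ref{thm:sharp} shows that Theorem~\ref{thm:strong} is optimal whenever $m-d^\ast\ge m/(m+d^\ast)$. This covers all budgets except possibly $m=\lfloor d^\ast\rfloor+1$ with $d^\ast$ not an integer, where we leave the best strong exponent open.

\clearpage
\appendix
\section*{Supplementary Material}
\section*{Contents}
\begin{description}
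\item[A. Lossless maps and injectivity.] The reduction to a statement about $\nu$.
\item[B. What the flow rank controls.] Mass spreads along flows, and maps can be flattened across them.
\item[C. Coding across a plane.] The local construction and its exponent.
\item[D. Proof of Theorems~\ref{thm:main} and~\ref{thm:strong}.] The assembly of the local pieces into one map.
\item[E. The lower bounds.] Theorems~\ref{thm:sharp} and~\ref{thm:manifold}, and Proposition~\ref{prop:linear}.
\end{description}

Balls are open. We use inner regularity of finite Borel measures on $H$ without comment. We also use Kirszbraun's theorem: an $L$-Lipschitz map from a subset of $H$ to $\RR^m$ has an $L$-Lipschitz extension to $H$.

\section{Lossless Maps and Injectivity}

\begin{lemma}
\label{lem:lossless}
If $f:H\to\RR^m$ is continuous and injective on a set of full $\nu$-measure, then $f\circ J$ is lossless. Conversely, if $\mu$ and $\mu'$ are equivalent and $J$ is injective, then every lossless map is injective on a set of full $\mu$-measure.
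\end{lemma}

\begin{proof}
Let $\Pi$ and $\Pi'$ be conditional expectation given $\phi$ in $L^2(\mu)$ and $L^2(\mu')$. By the tower property, $\norm{T_\phi}_{\HS}=\norm{\Pi T\Pi'}_{\HS}$; see \citet[Lemma A.1]{km}. The map $A\mapsto\Pi A\Pi'$ is an orthogonal projection on Hilbert--Schmidt operators. So $\phi$ is lossless exactly when $\Pi T\Pi'=T$, that is, when $\Pi e_j=e_j$ and $\Pi'e'_j=e'_j$ for all $j$ with $\sigma_j>0$.

In the first claim we may take the set of injectivity $\sigma$-compact, and then the inverse of $f$ on it is Borel. Thus $J$ is a Borel function of $f\circ J$ almost surely under $\mu$ and $\mu'$, and the criterion holds. In the second claim the criterion makes $J$ a function of $\phi$ on a set of full measure, and $\phi$ is injective there.
\end{proof}

\section{What the Flow Rank Controls}

The densities $dV/d\nu$ of flows form a linear subspace of the separable space $L^1(\nu;H)$. Choose flows $V_i$ whose densities $v_i$ are dense in this subspace. Let $P(x)$ be the orthogonal projection onto the closed span of the vectors $v_i(x)$, and let $k(x)$ be its rank. By Gram--Schmidt, $k$ is Borel, and so is $x\mapsto P(x)w$ for each $w\in H$. Passing to almost everywhere convergent subsequences shows that every flow satisfies
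\begin{equation}
\label{eq:tangent}
(I-P)\,\frac{dV}{d\nu}=0\qquad\nu\text{-almost everywhere}.
\end{equation}
In particular $k^\ast$ is the essential supremum of $k(x)$.

\subsection*{Mass spreads along flows}

\begin{lemma}[Growth]
\label{lem:growth}
Let $\lambda$ be the restriction of $\nu$ to a Borel set. For $\lambda$-almost every $x$ and every integer $0\le k\le k(x)$, the following hold.
\begin{itemize}
\item[(a)] There is a $k$-dimensional subspace $W$ such that for each fixed $S\ge1$, as $r\to0$,
\[
\lambda(B(x+w,2r))\ge\lambda(B(x,r))-o\big(\lambda(B(x,15Sr))\big)
\]
uniformly over $w\in W$ with $|w|\le Sr$.
\item[(b)] For each $\eta>0$ there is $C=C(x,\eta)$ with $\lambda(B(x,r))\le C(r/R)^{k-\eta}\lambda(B(x,R))$ for $0<r\le R\le1$.
\end{itemize}
Consequently $k^\ast\le\dim_H\nu\le d^\ast$.
\end{lemma}

\begin{proof}
For a finite positive measure $\tau$ put $\mathcal M\tau(x)=\sup_{r\le1}\tau(B(x,r))/\lambda(B(x,5r))$ on the support of $\lambda$. By the $5r$-covering lemma, $\{\mathcal M\tau>t\}$ has outer $\lambda$-measure at most $\tau(H)/t$. We claim that for almost every $x$ and all $i$,
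\begin{equation}
\label{eq:diff}
|\dv V_i|(B(x,r))=O\big(\lambda(B(x,5r))\big),\qquad
|V_i-v_i(x)\lambda|(B(x,r))=o\big(\lambda(B(x,5r))\big).
\end{equation}
The first estimate is immediate. For the second, note that $v_i$ is also the density of $V_i$ with respect to $\lambda$. Write $V_i=u\lambda+V'+V''$, where $u$ is bounded and continuous, $V'$ is carried by a compact $\lambda$-null set, and $\norm{u-v_i}_{L^1(\lambda)}+|V''|(H)$ is arbitrarily small. Off that compact set, the upper limit of the ratio in question is at most $|u(x)-v_i(x)|+\mathcal M|V''|(x)$. Markov's inequality and the maximal inequality finish the claim.

Fix such an $x$, and let $W$ be spanned by $k$ independent vectors among the $v_i(x)$. A vector $w\in W$ with $|w|\le Sr$ is $\sum c_iv_i(x)$ with $c_i=O(r)$. Take $\psi\in C^1_b(H)$ with $\mathbf 1_{B(x,r)}\le\psi\le\mathbf 1_{B(x,2r)}$ and $|\nabla\psi|\le2/r$. For $0\le t\le1$ the function $\psi_t=\psi(\cdot-tw)$ vanishes outside $B'=B(x,3Sr)$. Replacing $v_i(x)\lambda$ by $V_i$ and integrating by parts gives
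\[
\Big|\frac{d}{dt}\int\psi_t\,d\lambda\Big|
\le\sum_i|c_i|\Big(|\dv V_i|(B')+\frac2r\,|V_i-v_i(x)\lambda|(B')\Big)
=o\big(\lambda(B(x,15Sr))\big).
\]
Integration over $t$ proves (a).

The closed ball of radius $Sr$ in $W$ contains at least $(S/5)^k$ points at mutual distance at least $5r$. The corresponding balls in (a) are disjoint, so for small $r$
\[
\lambda(B(x,r))\le2(5/S)^k\lambda(B(x,15Sr)).
\]
Choose $S$ with $2(5/S)^k\le(15S)^{\eta-k}$ and iterate. This gives (b), the constant absorbing the large scales.

Finally, let $k\le k^\ast$ be an integer and $\eta>0$. On a set of positive measure, (b) gives $\nu(B(x,r))\le Cr^{k-\eta}$ for $r\le1$ with a common $C$. The mass distribution principle yields $\dim_H\nu\ge k-\eta$. Also $\dim_H\nu\le\dim_HM\le d^\ast$.
\end{proof}

\subsection*{Maps flatten across flows}

Let $f:H\to\RR^m$ be Lipschitz. We call $F:H\to\RR^m$ an \emph{$\eps$-modification of $f$ near $K$} if
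\[
\Lip F\le\Lip f+\eps,\qquad \sup|F-f|\le\eps,\qquad F(y)=f(y)\ \text{ whenever }\dist(y,K)\ge\eps .
\]

\begin{lemma}[Flattening]
\label{lem:flat}
Let $K\subseteq H$ be compact with $k(x)<m$ on $K$, and let $\eps>0$. There are an $\eps$-modification $F$ of $f$ near $K$ and finitely many disjoint compact sets $K_i\subseteq K$ of diameter at most $1$, with $\nu(K\setminus\bigcup K_i)\le\eps$, such that $k(\cdot)$ has a constant value $k_i$ on $K_i$ and $F$ maps a neighborhood of $K_i$ into an affine subspace of dimension $k_i$.
\end{lemma}

\begin{proof}
Let $L=\Lip f$, let $\Gamma$ be the closed convex hull of $K$, which is compact, and let $\eta>0$ be small. Precompose $f$ with a finite-rank orthogonal projection, project its values onto a large ball, and mollify. This gives an $L$-Lipschitz $\tilde f\in C^1_b(H;\RR^m)$ with $|\tilde f-f|<\eta$ on $\Gamma$. We identify operators $H\to\RR^m$ with their rows in the Hilbert space $H^m$, whose inner product is written with a colon. The symbol $\norm{\cdot}$ denotes the operator norm.

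\emph{Reducing the derivative.} We claim that some $h\in C^1_b(H;\RR^m)$ satisfies
\begin{equation}
\label{eq:h}
|h-\tilde f|<\eta\ \text{ and }\ \norm{Dh}<L+\eta\ \text{ on }\Gamma,\qquad
\int_K\|Dh-D\tilde fP\|\,d\nu<\eta^2 .
\end{equation}
Consider the triples $(h-\tilde f,\;Dh-D\tilde fP,\;Dh-A)$, where $h\in C^1_b(H;\RR^m)$ and $A:\Gamma\to H^m$ is continuous with $\norm A\le L$. They form a convex subset of
\[
C(\Gamma;\RR^m)\times L^1(\nu|_K;H^m)\times C(\Gamma;H^m),
\]
and it suffices to show that its closure contains $0$. If not, Hahn--Banach gives vector measures $\tau,\beta$ of finite variation on $\Gamma$ and a bounded function $\zeta:K\to H^m$ such that, for all $h$ and $A$,
\begin{equation}
\label{eq:HB}
\int(h-\tilde f)\cdot d\tau+\int_K(Dh-D\tilde fP):\zeta\,d\nu+\int(Dh-A):d\beta\;\ge\;1 .
\end{equation}
The part of the left side that is linear in $h$ is bounded below, so it vanishes. Hence the rows of $V=\zeta\,\nu|_K+\beta$ are flows.

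Inequality \eqref{eq:HB} extends to Borel $A$ with $\norm A\le L$. Indeed, approximate $A$ in $L^1(|\beta|)$ by continuous maps and project their values onto the closed convex set $\{\norm\cdot\le L\}$ of $H^m$. Now take $h=\tilde f$. Take $A=D\tilde f$ on a $\nu$-null set carrying the singular part of $\beta$, and $A=D\tilde fP$ elsewhere. Then \eqref{eq:HB} becomes
\[
\int D\tilde f\,(I-P):\frac{dV}{d\nu}\,d\nu\ge1 .
\]
The integrand is zero by \eqref{eq:tangent}. This contradiction proves \eqref{eq:h}.

\emph{Localizing.} On a convex open neighborhood $\Gamma'$ of $\Gamma$, the map $h$ is $(L+\eta)$-Lipschitz and $|h-f|<2\eta$. Outside a subset of $K$ of mass at most $\eta$ we have $\|Dh(x)-D\tilde f(x)P(x)\|\le\eta$. For such $x$, choose an orthogonal projection $\Pi$ of $\RR^m$ of rank $m-k(x)$ that annihilates the range of $D\tilde f(x)P(x)$. By continuity of $Dh$, the map $\Pi h$ is $2\eta$-Lipschitz on a ball about $x$.

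Treat each value of $k(x)$ separately, pass to a countable subcover, and discard a further mass $\eta$. We obtain finitely many disjoint compact sets $K_i'$ of diameter at most $1$ on which $k(\cdot)=k_i$, and projections $\Pi_i$ of rank $m-k_i$. Moreover $\Pi_ih$ is $2\eta$-Lipschitz on an open neighborhood $U_i\subseteq\Gamma'$ of $K_i'$. Shrink the $U_i$ so that they lie within $\eta$ of $K$ and have positive mutual distances.

\emph{Rounding.} In the range of $\Pi_i$ take a cubical grid of mesh $s$. Let $S_i$ be the open set of $y\in U_i$ for which $\Pi_ih(y)$ is farther than $\sqrt\eta\,s$ from all grid hyperplanes. Averaging over shifts of the grid, we may assume $\nu(K_i'\setminus S_i)\le2m\sqrt\eta\,\nu(K_i')$. On $S_i$, define $F$ from $h$ by replacing $\Pi_ih(y)$ with the center of its grid cube. Then $\Pi_iF$ is locally constant on $S_i$.

Rounding is $O(\eta^{-1/2})$-Lipschitz on the allowed values, so $F-h$ is $O(\sqrt\eta)$-Lipschitz on $S_i$. Since $|F-h|\le\sqrt m\,s$, the same bound holds on $S=\bigcup S_i$ when $s$ is small. Thus on $S$ the map $F$ is $(L+O(\sqrt\eta))$-Lipschitz and within $3\eta$ of $f$. Setting $F=f$ at distance at least $\sqrt\eta$ from $S$ preserves a Lipschitz bound of this form. Extend $F$ to $H$ by Kirszbraun's theorem. The extension is within $O(\sqrt\eta)$ of $f$ everywhere, and all implied constants depend only on $m$ and $L$. Take $\eta$ small, split each $K_i'\cap S_i$ according to its finitely many grid cubes, and pass to large compact subsets.
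\end{proof}

\section{Coding Across a Plane}

For $G\subseteq Y\subseteq H$, say that $F$ \emph{resolves $G$ in $Y$ with exponent $\bar\alpha$} if for each $0<\alpha<\bar\alpha$ there are $C,\rho>0$ such that
\[
|x-y|\le C|F(x)-F(y)|^\alpha\qquad\text{for }x\in G,\ y\in Y,\ |x-y|\le\rho .
\]
Throughout this section $f:H\to\RR^m$ is Lipschitz, $K\subseteq M$ is compact with $\diam K\le1$ and $\nu(K)>0$, and $k(x)=k<m$ on $K$. We write $\lambda=\nu|_K$, $q=m-k$ and $d=d^\ast$.

\begin{lemma}[Coding]
\label{lem:code}
Suppose $f$ maps a neighborhood of $K$ into an affine subspace of dimension $k$. For each $\eps>0$ there are an $\eps$-modification $F$ of $f$ near $K$ and a compact $G\subseteq K$ with $\nu(K\setminus G)\le\eps$ such that:
\begin{itemize}
\item[(a)] $F$ is injective on $G$, and $F(G)$ is Lebesgue null;
\item[(b)] if $d<\infty$, then $F$ resolves $G$ in $G$ with exponent $\alpha_k$;
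\item[(c)] if $d<\infty$ and $q\ge2$, then $F$ resolves $G$ in $H$ with exponent $\alpha_k$.
\end{itemize}
\end{lemma}

The next lemma replaces (c) when $q=1$. It is needed only for Theorem~\ref{thm:strong}.

\begin{lemma}
\label{lem:one}
Suppose $q=1$ and $d<m$. For each $\eps>0$ there are an $\eps$-modification $F$ of $f$ near $K$ and a compact $G\subseteq K$ with $\nu(K\setminus G)\le\eps$ such that $F$ resolves $G$ in $M$ with exponent $m-d$.
\end{lemma}

\paragraph{Cells.} Both proofs use the following partitions. Fix a small $\delta\in(0,1)$. For $n\ge1$ take a $2^{-n-2}$-net of $K$ of least cardinality $\mathcal N_n$, and put
\[
t_n=\frac{\delta\,2^{-n}}{n^2(1+\log\mathcal N_n)},\qquad a_n=\frac{\delta\,t_n}{n^2}.
\]
Then $t_{n+1}\le t_n/2$. Order the net at random, choose $\rho$ uniformly in $[2^{-n-2},2^{-n-1}]$, and assign each point of $K$ to the first net point within distance $\rho$.

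Fix $x\in K$ and list the net as $z_1,z_2,\dots$ by increasing distance from $x$. Let $z_i$ be the first point in the random order with $|x-z_i|\le\rho+t_n$. Then $z_i$ precedes $z_1,\dots,z_{i-1}$. If $K\cap B(x,t_n)$ is split by the partition, then also $|x-z_i|>\rho-t_n$. So a split has probability at most
\[
\sum_{i\le\mathcal N_n}\frac1i\cdot\frac{2t_n}{2^{-n-2}}\le\frac{8\delta}{n^2}.
\]
For each $n$, fix a partition for which the centers of split balls have mass at most $8\delta/n^2$. The \emph{cells of level $n$} are the members of the common refinement of the first $n$ partitions. Let $Q_n(x)$ be the one containing $x$, with $Q_0(x)=K$, and put $p_n(x)=\lambda(Q_n(x))$. There is a compact $E\subseteq K$ with $\lambda(K\setminus E)\le15\delta$ such that
\begin{equation}
\label{eq:pad}
K\cap B(x,t_n)\subseteq Q_n(x),\qquad\diam Q_n(x)\le2^{-n},\qquad p_n(x)>0\qquad(x\in E,\ n\ge1).
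\end{equation}
From now on we consider only cells $Q$ that meet $E$, and we fix a point $x_Q\in Q\cap E$ in each.

\paragraph{Masses of cells.} Suppose $d<\infty$. Then $\log\mathcal N_n=O(n)$, so $t_n\gtrsim n^{-3}2^{-n}$ and $a_n\gtrsim n^{-5}2^{-n}$. For almost every $x\in E$ and every $\eta>0$,
\begin{align}
p_n(x)&\ge2^{-dn-o(n)},\label{eq:lowermass}\\
p_n(x)&\le C(x,\eta)\,l^{3k}\,2^{-(k-\eta)(n-l)}\,p_l(x)\qquad(1\le l\le n).\label{eq:uppermass}
\end{align}
For \eqref{eq:lowermass}, cover $K$ by $\mathcal N\le2^{dn+o(n)}$ sets of diameter less than $t_n$. The points with $\lambda(B(x,t_n))\le1/(n^2\mathcal N)$ have mass at most $n^{-2}$, and Borel--Cantelli applies. For \eqref{eq:uppermass}, use \eqref{eq:pad} and Lemma~\ref{lem:growth}(b) with radii $2^{1-n}$ and $t_l$ if $2^{1-n}\le t_l$. Otherwise $2^{n-l}\lesssim l^3$, and $p_n\le p_l$ suffices.

\paragraph{Cutoffs.} For a cell $Q$ of level $n\ge1$, let $\theta_Q:H\to[0,1]$ be $8/t_n$-Lipschitz, equal to $1$ within distance $t_n/8$ of $Q\cap E$, and equal to $0$ from distance $t_n/4$ on. By \eqref{eq:pad}, cutoffs of the same level have disjoint supports. Also $\theta_Q=1$ on the supports of the cutoffs of all descendants of $Q$. At level $0$ we put $\theta_K\equiv1$.

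Suppose that for cells $Q$ of level $n\ge1$ we are given paths $\gamma_Q:[0,1]\to\RR^m$ with $\gamma_Q(0)=0$ and speed at most $2ma_n$. Level $n$ contributes $O(\delta/n^2)$ to both the supremum and the Lipschitz constant of
\begin{equation}
\label{eq:pert}
\sum_Q\gamma_Q\circ\theta_Q .
\end{equation}
The sum vanishes at distance $\delta$ or more from $K$. Hence for small $\delta$, adding one or two such sums to $f$ gives an $\eps$-modification.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
After an isometry of $\RR^m=\RR^k\times\RR^q$, we have $f=(f_1,0)$ on a neighborhood $U$ of $K$. We construct $F$ of the form $(g,c)$ on $U$. Call the cells of level $j^2$ the \emph{blocks of generation $j$}, and put $r_j=2^{-j^2}$. Parents and siblings refer to this tree of blocks.

\emph{Step 1: spreading the blocks over the plane.} Let
\[
g=f_1+\sum_{n\ge1}a_n\sum_{Q\text{ of level }n}\theta_Q\,\xi_Q,
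\]
with $\xi_Q$ independent and uniform in $[-1,1]^k$. This is a perturbation of the form \eqref{eq:pert}. Let $\ell\ge1$ bound $\Lip g$ for all outcomes. If $x,y\in E$ lie in different cells of level $n$, conditioning on all variables except $\xi_{Q_n(x)}$ gives
\[
\mathbb P\big(|g(x)-g(y)|\le\rho\big)\le(\rho/a_n)^k.
\]
For $x\in E$, let $W_j(x)$ be the total mass of the blocks $Q\subseteq Q_{(j-1)^2}(x)$ of generation $j$ with $|g(x_Q)-g(x)|\le jr_j$. Suppose $d<\infty$. Sorting the blocks by the level at which they separate from $x$, and using \eqref{eq:uppermass}, we get for almost every $x$
\[
\mathbb E\,W_j(x)\le p_{j^2}(x)+\sum_{n=(j-1)^2+1}^{j^2}\Big(\frac{jr_j}{a_n}\Big)^kp_{n-1}(x)
\le2^{-k(2j-1)+o(j)}\,p_{(j-1)^2}(x).
\]
By Markov's inequality and Borel--Cantelli, almost surely $W_j(x)\le j^2\,\mathbb E W_j(x)$ for large $j$. By Fubini we can fix an outcome such that, for almost every $x\in E$,
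\begin{equation}
\label{eq:spread}
W_j(x)\le2^{-k(2j-1)+o(j)}\,p_{(j-1)^2}(x).
\end{equation}
If $d=\infty$, fix any outcome. If $k=0$, then $g$ is trivial and \eqref{eq:spread} is automatic.

\emph{Step 2: a prefix code over each tile.} For generation $j\ge1$, tile $\RR^k$ by half-open cubes of side $5\ell r_j$. Color the tiles by the parities of their indices, using $2^k$ colors. The \emph{group} of a block $Q$ consists of $Q$ and those siblings $Q'$ for which $g(x_{Q'})$ and $g(x_Q)$ lie in the same tile. Let $w(Q)\in(0,1]$ be $\lambda(Q)$ divided by the mass of its group. Call distinct siblings \emph{rivals} if $|g(x_Q)-g(x_{Q'})|<5\ell r_j$. Rivals belong to the same group or lie over tiles of different colors.

Finitely many cubes of dyadic side lengths and total volume at most $1$ can be placed, largest first, as dyadic subcubes of $[0,1]^q$ with disjoint interiors. Do this in each group, with the sides $w(Q)^{1/q}$ rounded down to powers of two. Then shrink each packing into a dyadic subcube of side $2^{-k}$ reserved for its color. Every block of generation $j\ge1$ receives a dyadic cube $\Delta_Q\subseteq[0,1]^q$ of side at least $2^{-k-1}w(Q)^{1/q}$, and the cubes of rivals have disjoint interiors.

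Define nested closed cubes $D_Q\subseteq\RR^q$ of side $b(Q)$, starting from $D_K=[0,a_1]^q$. If $Q$ has generation $j\ge1$ and parent $\hat Q$, let $D_Q'$ be the image of $\Delta_Q$ under the positive dilation and translation taking $[0,1]^q$ to $D_{\hat Q}$. Let $D_Q$ have its lowest corner at the center of $D'_Q$, and side
\begin{equation}
\label{eq:side}
b(Q)=\min\big\{\tfrac14\operatorname{side}(D_Q'),\;a_{(j+1)^2}\big\}.
\end{equation}
Here ``lowest'' means minimal in every coordinate. Note that $b(Q)\le r_j$ and
\begin{equation}
\label{eq:margin}
\dist\big(D_Q,\ \RR^q\setminus\operatorname{int}D_Q'\big)\ge b(Q).
\end{equation}

\emph{Step 3: making the code Lipschitz.} Join the lowest corner of $D_{\hat Q}$ to that of $D_Q$ by the following \emph{route}. Let $D_{\hat Q}=A_0\supset A_1\supset\dots\supset A_s=D_Q'$ be the chain of successive dyadic subcubes. Pass from the lowest corner of $A_i$ to that of $A_{i+1}$ along edges of the lowest dyadic child of $A_i$, increasing one coordinate at a time. Finish with the segment from the lowest corner of $D'_Q$ to its center.

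The route stays in $D_{\hat Q}$, is nondecreasing in every coordinate, and has length at most $2q\,b(\hat Q)\le2ma_{j^2}$. If $q\ge2$, it avoids $\operatorname{int}D'_{Q'}$ for every rival $Q'$. Indeed, $D'_{Q'}$ cannot contain $A_i$, so its interior either misses $A_i$ or lies in the interior of a dyadic child of $A_i$. For $q\ge2$, the edges used in $A_i$ meet no such interior. The last segment lies in $D_Q'$.

Let $\gamma_Q$ be the route, run at constant speed and translated to start at $0$. Put $c=\sum_Q\gamma_Q\circ\theta_Q$, summed over blocks of generation at least $1$. Adding $(g-f_1,c)$ to $f$ gives an $\eps$-modification $F$, equal to $(g,c)$ on $U$. At any point $y$, the blocks with $\theta_Q(y)>0$ form a chain, and only the last of them can have $\theta_Q(y)<1$. Therefore $c(y)\in D_Q$ if $\theta_Q(y)=1$, and $c(y)$ lies on the route to $D_Q$ if $0<\theta_Q(y)<1$.

\emph{Step 4: separation.} Fix $x\in E$. Let $R_j$ be its block of generation $j$, and put $b_j(x)=b(R_j)$. Let $y\ne x$ satisfy $|x-y|\le1$, and suppose that $y\in E$, or that $q\ge2$ and $y\in U$. Let $j\ge1$ be least with $\theta_{R_j}(y)=0$. We claim that
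\begin{equation}
\label{eq:sep}
|x-y|\le2r_{j-1},\qquad|F(x)-F(y)|\ge b_j(x).
\end{equation}
The first inequality follows from $\theta_{R_{j-1}}(y)>0$, or from $|x-y|\le1$ if $j=1$. For the second there are three cases.
\begin{itemize}
\item Some sibling $Q$ of $R_j$ that is not a rival has $\theta_Q(y)>0$. Then $|y-x_Q|\le2r_j$ and $|x-x_{R_j}|\le r_j$, so $|g(x)-g(y)|\ge2\ell r_j\ge b_j(x)$.
\item Some rival $Q$ of $R_j$ has $\theta_Q(y)>0$. Then $c(y)$ lies in $D_Q$ or on the route to it, and in $D_Q$ if $y\in E$. So $c(y)\notin\operatorname{int}D'_{R_j}$.
\item No child $Q$ of $R_{j-1}$ has $\theta_Q(y)>0$. Then $c(y)$ is the lowest corner of $D_{R_{j-1}}$ or lies on the nondecreasing route to that corner. Again $c(y)\notin\operatorname{int}D'_{R_j}$.
\end{itemize}
In the last two cases \eqref{eq:margin} applies, because $c(x)\in D_{R_j}$. This proves \eqref{eq:sep}. In particular $F$ is injective on $E$.

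For $z\in\RR^k$, consider the blocks containing a point $x\in E$ with $g(x)=z$. Any two siblings among them are rivals. So the total volume of their cubes $D_Q$ decreases by a factor of at least $4^q$ per generation. Every section of the compact set $F(E)$ over $\RR^k$ is therefore null, and so is $F(E)$. This proves (a).

\emph{Step 5: the exponent.} Let $d<\infty$, and let $x\in E$ satisfy \eqref{eq:lowermass}, \eqref{eq:uppermass} and \eqref{eq:spread}. We omit $x$ from the notation. For large $j$ the group of $R_j$ has mass at most $W_j$, so
\[
w(R_j)\ge2^{k(2j-1)-o(j)}\,p_{j^2}/p_{(j-1)^2}.
\]
By \eqref{eq:side}, $b_j\ge\min\{2^{-k-3}w(R_j)^{1/q}b_{j-1},\,a_{(j+1)^2}\}$ and $b_0=a_1$. Unroll this recursion. The mass ratios telescope, and we obtain
\[
b_j^q\ \ge\ \min_{0\le i\le j}\ a_{(i+1)^2}^q\;2^{k(j^2-i^2)-o(j^2)}\,\frac{p_{j^2}}{p_{i^2}},
\]
with the error term uniform in $i$. We bound the factors uniformly in $i\le j$. First, $a_{(i+1)^2}\ge2^{-j^2-o(j^2)}$. Second, $p_{i^2}\le2^{-ki^2+o(j^2)}$ by \eqref{eq:uppermass} with $l=1$. Third, $p_{j^2}\ge2^{-dj^2-o(j^2)}$ by \eqref{eq:lowermass}. Hence
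\[
b_j^q\ge2^{-(q+d-k)j^2-o(j^2)},\qquad\text{that is,}\qquad b_j(x)\ge r_j^{1/\alpha_k+o(1)} .
\]
By Egorov's theorem this bound is uniform on a compact $G\subseteq E$ of nearly the same mass. Each generation has finitely many blocks, and $r_{j-1}=r_j^{1-o(1)}$. So for each $\alpha<\alpha_k$ there is $C$ with $r_{j-1}\le Cb_j(x)^\alpha$ for all $j\ge1$ and $x\in G$. Now \eqref{eq:sep} gives (b) and (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
This is a localized form of the covering argument used for random projections. Put $F=f+\sum_na_n\sum_{Q\text{ of level }n}\theta_Q\xi_Q$, with $\xi_Q$ independent and uniform in $[-1,1]^m$. Let $\ell$ bound $\Lip F$ for all outcomes. Since $m-1=k\le d$, we have $m-d\le1$. Fix $0<\alpha<m-d$ and put $\tau_n=2^{-n/\alpha}\le2^{-n}$. Take $\tau_n$-nets $Z_n$ of $M$ with $\#Z_n\le\tau_n^{-d-o(1)}$, and let $Z_n(x)=Z_n\cap B(x,8\cdot2^{-n})$.

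If $z\in Z_n(x)$, then $B(x,16\cdot2^{-n})\supseteq B(z,8\cdot2^{-n})$. Therefore
\[
\int\frac{\#Z_n(x)}{\lambda(B(x,16\cdot2^{-n}))}\,d\lambda(x)\le\#Z_n .
\]
Markov's inequality, Borel--Cantelli and Lemma~\ref{lem:growth}(b) give $\#Z_n(x)\le\tau_n^{-d}2^{-kn+o(n)}$ for almost every $x\in E$. Fix such an $x$. If $|z-x|\ge2\cdot2^{-n}$, then $\theta_{Q_n(x)}(z)=0$, so
\[
\mathbb P\big(|F(z)-F(x)|\le(\ell+1)\tau_n\big)\le\big((\ell+1)\tau_n/a_n\big)^m .
\]
The sum of these probabilities over such $z\in Z_n(x)$ is at most $\tau_n^{m-d}2^{n+o(n)}$, which is summable in $n$. Every $y\in M$ with $3\cdot2^{-n}\le|x-y|\le6\cdot2^{-n}$ is within $\tau_n$ of such a $z$. Hence almost surely, for all $n\ge n_0(x,\alpha)$, every such $y$ satisfies $|F(y)-F(x)|\ge\tau_n$.

By Fubini, fix an outcome for which this holds for almost every $x$ and for a sequence of exponents $\alpha\uparrow m-d$. Take a compact $G\subseteq E$ of nearly the same mass on which each of the functions $n_0(\cdot,\alpha)$ is bounded.
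\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:strong}}
\label{app:main}

\begin{proof}[Sketch]
We exhaust $\nu$ by compact sets. At each stage we flatten the current map on most of the remaining mass and write a code across each flat piece. Small translations then move the new images off each other and off the old ones, which is possible because the images are null. Each stage adds arbitrarily little to the Lipschitz constant and does not change the map on the sets already treated.
\end{proof}

The inequalities $k^\ast\le\dim_H\nu\le d^\ast$ were proved in Lemma~\ref{lem:growth}. We prove the remaining assertions of the two theorems together. For Theorem~\ref{thm:main}, put $Y(G)=G$ and $\bar\alpha=\alpha^\ast$; if $d^\ast=\infty$, omit all statements about exponents. For Theorem~\ref{thm:strong}, put $Y(G)=M$ and $\bar\alpha=\min\{\alpha^\ast,m-d^\ast\}$. In this second case $M$ is compact, and its image under any Lipschitz map to $\RR^m$ is null because $d^\ast<m$.

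We construct increasing compact sets $G_n\subseteq M$ with $\nu(G_n)\ge1-2^{-n}$, and maps $f_n:H\to\RR^m$ with $\Lip f_n<1$, such that:
\begin{enumerate}
\item[(1)] $f_n(Y(G_n))$ is Lebesgue null;
\item[(2)] $f_n(x)\ne f_n(y)$ for $x\in G_n$ and $y\in Y(G_n)\setminus\{x\}$;
\item[(3)] $f_n$ resolves $G_n$ in $Y(G_n)$ with exponent $\bar\alpha$;
\item[(4)] $f_{n+1}=f_n$ near $G_n$, $\ \sup|f_{n+1}-f_n|\le2^{-n}$, and
\[
|f_{n+1}(y)-f_n(y)|\le2^{-n-2}|f_n(y)-f_n(x)|\qquad(x\in G_n,\ y\in Y(G_n)).
\]
\end{enumerate}
Start with $G_0=\emptyset$ and $f_0=0$. Given $G_n$ and $f_n$, keep them if $\nu(G_n)=1$. Otherwise choose a compact $K\subseteq M\setminus G_n$ on which $k(x)<m$ and which carries nearly all the remaining mass. By (2) and compactness, $|f_n(y)-f_n(x)|$ is bounded below for $x\in G_n$ and those $y\in Y(G_n)$ with $\dist(y,K)\le\frac12\dist(K,G_n)$. So for small $\eps$, every $\eps$-modification of $f_n$ near $K$ satisfies (4) and has Lipschitz constant below $1$. We make the finitely many modifications below small enough that their combination is of this kind. Likewise we keep the total discarded mass below $2^{-n-1}$.

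\emph{Nearby points.} Apply Lemma~\ref{lem:flat} to $f_n$ and $K$, and drop any null pieces. Apply Lemma~\ref{lem:code} to each remaining piece $K_i$, with the modifications confined to disjoint neighborhoods. For Theorem~\ref{thm:strong}, use Lemma~\ref{lem:one} instead on the pieces with $k_i=m-1$. We obtain a map $F$ and a compact $G\subseteq K$ such that, with $Y=Y(G_n\cup G)$, the set $F(Y)$ is null and $F$ resolves $G$ in $Y$ with exponent $\bar\alpha$. Moreover, for some $\rho>0$,
\begin{equation}
\label{eq:near}
F(x)\ne F(y)\qquad(x\in G,\ y\in Y,\ 0<|x-y|\le\rho).
\end{equation}

\emph{Distant points.} After discarding a little mass, and updating $Y$, we may assume that $G$ is a finite disjoint union of compact sets $A_i$ of diameter less than $\rho/2$. Choose Lipschitz functions $\chi_i:H\to[0,1]$ equal to $1$ near $A_i$, with disjoint supports that lie within $\rho/2$ of $A_i$ and as close to $K$ as required. Put
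\[
f_{n+1}=F+\sum_i\chi_iz_i
\]
with small vectors $z_i\in\RR^m$. Let $x\in A_i$ and $y\in Y\setminus\{x\}$.
\begin{itemize}
\item If $\chi_i(y)=1$, then $f_{n+1}(x)-f_{n+1}(y)=F(x)-F(y)\ne0$ by \eqref{eq:near}.
\item If $0<\chi_i(y)<1$, then $|F(x)-F(y)|$ is bounded below by \eqref{eq:near} and compactness. So $f_{n+1}(x)\ne f_{n+1}(y)$ when $z_i$ is small.
\item The set $f_{n+1}(Y\cap\{\chi_i=0\})$ does not depend on $z_i$. It is null, since it is contained in finitely many translates of $F(Y)$ in the first case and in a Lipschitz image of $M$ in the second. So for each $x$ it misses $F(x)+z_i$ for almost every $z_i$.
\end{itemize}
The exceptional set of $(x,z_1,z_2,\dots)$ in the last item is closed, by compactness of $Y$. By Fubini, we can fix small $z_i$ so that almost every $x\in G$ shares its image with no other point of $Y$. Add a large compact set of such points to $G_n$ to form $G_{n+1}$.

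Property (1) holds as in the last item. Property (3) holds because the $\chi_i$ are constant near each $A_j$ and $f_{n+1}=f_n$ near $G_n$. Property (2) has just been arranged for pairs that contain a new point, and it follows from (4) for the other pairs. This completes the induction.

\emph{The limit.} The maps $f_n$ converge uniformly to a $1$-Lipschitz map $f$. Since $\prod_{n\ge0}(1-2^{-n-2})\ge\frac12$, property (4) gives
\begin{equation}
\label{eq:limit}
|f(x)-f(y)|\ge\tfrac12|f_n(x)-f_n(y)|\qquad(x\in G_n,\ y\in Y(G_n)).
\end{equation}
So $f$ is injective on $\bigcup_nG_n$, and $\phi=f\circ J$ is admissible and lossless by Lemma~\ref{lem:lossless}.

Let $0<\alpha<\bar\alpha$. Property (3) gives $|x-y|\le C|f_n(x)-f_n(y)|^\alpha$ for nearby $x\in G_n$ and $y\in Y(G_n)$. By (2) and compactness it holds, with a larger $C$, for all such pairs. By \eqref{eq:limit} it holds for $f$ as well. The set $J^{-1}(G_n)$ has probability at least $1-2^{1-n}$ under both $\mu$ and $\mu'$. Thus $\phi$ is $\alpha$-stable in the first case and strongly $\alpha$-stable in the second. \qed

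\section{The Lower Bounds}
\label{app:lower}

A Lipschitz map can be injective on a set of nearly full measure and have zero derivative on that set. The first lemma shows that this cannot happen at full measure.

\begin{lemma}[Full rank]
\label{lem:rank}
Let $U\subseteq\RR^n$ be open and nonempty. If $\phi:U\to\RR^m$ is Lipschitz and injective on a set of full Lebesgue measure, then $D\phi$ has rank $n$ on a set of positive measure.
\end{lemma}

\begin{proof}
Suppose the essential supremum $l$ of the rank is less than $n$. Relabel coordinates so that the minor $\det\partial(\phi_1,\dots,\phi_l)/\partial(x_1,\dots,x_l)$ is nonzero on a set of positive measure; for $l=0$ the minor is $1$. Define a bounded vector field $b$ by
\[
b\cdot\nabla u=\det\frac{\partial(\phi_1,\dots,\phi_l,u)}{\partial(x_1,\dots,x_{l+1})} .
\]
It is divergence free in the sense of distributions. This is the Piola identity for smooth $\phi$, and it passes to Lipschitz $\phi$ by mollification. By the choice of $l$, we have $b\cdot\nabla\phi_i=0$ almost everywhere for every $i$. So for $\psi\in C^1_c(\RR^m)$ and $\chi\in C_c^1(U)$,
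\[
0=\int b\cdot\nabla\big(\chi\,(\psi\circ\phi)\big)\,dx=\int(\psi\circ\phi)\;b\cdot\nabla\chi\,dx .
\]
Thus $\phi$ pushes the signed measure $(b\cdot\nabla\chi)\,dx$ forward to zero. Since $\phi$ has a Borel inverse on a $\sigma$-compact set of full measure, that signed measure is itself zero. As $\chi$ is arbitrary, $b=0$ almost everywhere. But $b_{l+1}$ is the minor above, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:closed}
If a Lipschitz map $\phi$ from a closed Riemannian $n$-manifold, $n\ge1$, to $\RR^m$ is injective on a set of full volume, then $m\ge n+1$.
\end{lemma}

\begin{proof}
We may assume the manifold is connected. Lemma~\ref{lem:rank} in a chart gives $m\ge n$. Suppose $m=n$, and let $A$ be a set of full volume on which $\phi$ is injective and differentiable. The image of the complement of $A$ is null. By Lemma~\ref{lem:rank} and the area formula, the image of $\{x\in A:D\phi(x)\text{ invertible}\}$ is not null. So some value has exactly one preimage, at which the derivative is invertible. The local degree there is $\pm1$. Hence $\phi$, viewed as a map to the sphere $\RR^n\cup\{\infty\}$, has degree $1$ modulo $2$. This is impossible because it omits $\infty$.
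\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Since $J$ is Lipschitz, $k^\ast\le d^\ast\le n$, and Theorem~\ref{thm:main} applies for every $m\ge n+1$. Conversely, an admissible lossless map is Lipschitz on the manifold, and it is injective on a set of full volume by Lemma~\ref{lem:lossless}. Lemma~\ref{lem:closed} gives $m\ge n+1$. Applying this to the map of Theorem~\ref{thm:main} with $m=k^\ast+1$ gives $k^\ast\ge n$.
\end{proof}

\paragraph{The geometry of the hierarchical chains.} We use the notation of Section~\ref{sec:hier}. Let $E_j$ be conditional expectation on $\Omega$ given the first $j$ digits. Its kernel is $N_j$ times the indicator that these digits agree. The operator of the chain on $\Omega$ is
\[
\sum_{j\ge0}(s_j-s_{j+1})E_j=E_0+\sum_{j\ge1}s_j(E_j-E_{j-1}).
\]
Every row of its kernel has squared norm $1+\sum_js_j^2(N_j-N_{j-1})\le2$, so it is Hilbert--Schmidt. If $\omega$ and $\omega'$ first differ at digit $j=j(\omega,\omega')$, their rows are at squared distance
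\begin{equation}
\label{eq:rows}
2s_j^2N_j+2\sum_{i>j}s_i^2(N_i-N_{i-1})\asymp\rho_j^2 ,
\end{equation}
a number that depends only on $j$.

The rows for $\mcX_{k,d}$ are tensor products of these rows with the functions $1+\cos2\pi(\theta_i-\cdot)$. All factors have integral $1$ and bounded norm. The triangle inequality gives an upper bound on the distance between two rows, and integrating out all variables but one gives a lower bound. Together they yield
\[
d_J\big((\theta,\omega),(\theta',\omega')\big)\asymp|\theta-\theta'|+\rho_{j(\omega,\omega')},
\]
with $\rho_\infty=0$. In particular $J$ is injective. For the metric on the right, the covering number at a scale $\eps\in[\rho_{j+1},\rho_j)$ is comparable to $\eps^{-k}N_j$, up to a constant change of scale. Since $N_j=\rho_j^{-(d-k)-o(1)}=\rho_{j+1}^{-o(1)}$, the upper box dimension is $d$ and the lower box dimension is $k$. The Hausdorff dimension is therefore at most $k$.

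We will use one counting fact. If $Z\subseteq\Omega$ has measure $a>0$, then at least $aN_j$ cylinders of length $j$ meet $Z$. Hence for every $j$,
\begin{equation}
\label{eq:siblings}
Z\text{ contains at least }an_j\text{ points, any two of which first differ at digit }j .
\end{equation}

\begin{lemma}
\label{lem:exponent}
Let $m>k$ and $q=m-k$. If an admissible $\phi:\mcX_{k,d}\to\RR^m$ is $\alpha$-stable, then $\alpha<(1+(d-k)/q)^{-1}$.
\end{lemma}

\begin{proof}
Take the sets in the definition of stability for $\delta=2^{-n}$. Almost every point lies in all but finitely many of them, so $\phi$ is injective on a set of full measure.

Suppose first that $k\ge1$. By Fubini and Lemma~\ref{lem:rank}, there are $k$ coordinates of $\phi$, forming a map $g$, such that $D_\theta g$ exists and is invertible on a set of positive measure. Each point of this set satisfies, for some $c>0$,
\begin{equation}
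\label{eq:expand}
|g(\theta',\omega)-g(\theta,\omega)|\ge c\,|\theta'-\theta|\qquad\text{whenever }|\theta'-\theta|<c .
\end{equation}
For fixed $c$ this is a closed condition on $(\theta,\omega)$. So there are $c>0$ and a compact set $G$ of positive measure on which both \eqref{eq:stable} and \eqref{eq:expand} hold, and whose projection to $\TT^k$ has diameter less than $c$.

On each section $G_\omega$, the map $g(\cdot,\omega)$ has a Lipschitz inverse. The compact set $\{(g(\theta,\omega),\omega):(\theta,\omega)\in G\}$ therefore has positive measure in $\RR^k\times\Omega$. By Fubini, its section $Z\subseteq\Omega$ over some $z\in\RR^k$ has measure $a>0$. For given $j$, choose points $\omega_i\in Z$ as in \eqref{eq:siblings}, and $x_i=(\theta_i,\omega_i)\in G$ with $g(x_i)=z$. Then
\[
c\,|\theta_i-\theta_l|\le|g(\theta_l,\omega_i)-g(\theta_i,\omega_i)|=|g(\theta_l,\omega_i)-g(\theta_l,\omega_l)|\le C\rho_j .
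\]
Thus $d_J(x_i,x_l)\asymp\rho_j$ for $i\ne l$, and the images $\phi(x_i)$ lie in a ball of radius $C\rho_j$ in a $q$-dimensional affine subspace. When $k=0$, the same conclusion follows directly from \eqref{eq:siblings}, applied to a set of positive measure on which \eqref{eq:stable} holds.

For large $j$, a volume comparison gives two of these images within distance $C\rho_jn_j^{-1/q}$. By \eqref{eq:stable},
\[
\rho_j\le C\big(\rho_j^{1+(d-k)/q}\,j^{-1/q}\big)^\alpha
\]
with $C$ independent of $j$. This fails for large $j$ if $\alpha\,(1+(d-k)/q)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take the disjoint union of $\mcX_{k,d}$ and $\mcX_{0,d}$, each with mass $\frac12$ and with no transitions between them. This coupling is stationary, reversible and Hilbert--Schmidt. Its map $J$ is injective, and on each part $d_J$ changes only by a constant factor. So $d^\ast=d$ and $k^\ast\le\dim_H\nu\le k$.

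If $k\ge1$, then by Lemma~\ref{lem:lossless} and Fubini an admissible lossless map is injective almost everywhere on some torus $\TT^k\times\{\omega\}$. Lemma~\ref{lem:closed} gives $m\ge k+1$. This proves (i), and together with Theorem~\ref{thm:main} it shows that $k^\ast=k$.

An $\alpha$-stable map is $\alpha$-stable on each part. Lemma~\ref{lem:exponent} gives $\alpha<\min\{\alpha_0,\alpha_k\}=\alpha^\ast$, which is (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Use $\mcX_{0,d}$. In a set of measure $a>0$ on which \eqref{eq:stable} holds, choose $n\ge an_j$ points $\omega_i$ as in \eqref{eq:siblings}. By \eqref{eq:rows}, the points $J(\omega_i)$ form a regular simplex with side $t\asymp\rho_j$. Let $u_i$ be its vertices minus their mean. Then $\sum_iu_i\otimes u_i$ is $t^2/2$ times an orthogonal projection, so
\[
\sum_i|\pi u_i|^2\le\tfrac12\,m\norm{\pi}^2t^2 .
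\]
At least half of the vectors $\pi u_i$ therefore lie in a ball of radius $C\rho_jn_j^{-1/2}$ in $\RR^m$. For large $j$, two of them are within distance $C\rho_jn_j^{-1/2-1/m}$. By \eqref{eq:stable},
\[
\rho_j\le C\big(\rho_j^{1+d/2+d/m}\,j^{-1/2}\big)^\alpha
\]
for all large $j$, which forces $\alpha<(1+d/2+d/m)^{-1}$.
\end{proof}

\end{document}
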